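# A SHORT PROOF OF GLOBAL CONVERGENCE FOR AN INEXACT HYBRID ALGORITHM FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi's hybrid algorithm for a continuously differentiable system $F(x)=0$ takes a direction from an approximately solved trust region subproblem, posed in arbitrary norms, and backtracks along it. His main theorem says that, when the accuracy parameters tend to zero, every accumulation point of the iterates is stationary for $\|F\|$. We give a short proof under the same hypotheses, by showing that the theorem follows by continuity from the calculation that makes the linesearch finite. The proof needs no generalized derivative, no mean value theorem, no uniform bound on the model error, and no stability theorem for the subproblem. We also recover his sufficient conditions for the residuals to vanish and, when the Jacobian is nonsingular at an accumulation point, his results on the rate of convergence.

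**Key Words:** nonlinear systems, trust region, linesearch, inexact Newton's method, arbitrary norms, global convergence.

**AMS subject classifications.** 65H10, 65K05

## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

for a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$ whose Jacobian may be singular. Fix any two norms $\|\cdot\|_a$ and $\|\cdot\|_b$, and define the merit function and its local model by

$$f(x)=\|F(x)\|_a,\qquad m_x(s)=\|F(x)+F'(x)s\|_a. \tag{1.2}$$

The IHANSE algorithm of El Hallabi (1994) [6] minimizes the model approximately over a ball $\|s\|_b\le\Delta_k$, whose radius is kept between two positive bounds. It then backtracks along the resulting direction. The main result, Theorem 11 of [6], is that all accumulation points are stationary for $f$ if the accuracy parameters $\beta_k$ tend to zero.

The proof in [6] has four stages. Limits of approximate solutions are shown to solve a limiting subproblem. The steplengths are bounded below by means of Clarke's generalized derivative and the regularity of $f$. A local uniform decrease property is derived, and the theorem is deduced from it.

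Related methods have been analyzed by other means. For linesearch methods on convex composite functions, see Burke (1985) [2], whose tools include the Clarke subdifferential and epi-convergence, and Burke and Engle (2018) [3], who use a Lipschitz Jacobian and epi-convergence. For inexact Newton methods in an arbitrary norm, see Eisenstat and Walker (1994) [5]. For convex models minimized up to a vanishing error, see Ochs, Fadili and Brox (2019) [9] and Malitsky and Ochs (2019) [8], who assume a bound on the model error that is uniform in the base point.

The shortest earlier route to the theorem that we know is to adapt [9, Proposition 20], a nonsmooth form of the textbook argument in Bertsekas (1999) [1, Proposition 1.2.1]. Like [6], it examines the *last rejected* steplength. That steplength tends to zero while the base point moves, so a first order estimate is needed that holds uniformly in the base point.

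We remove this step by examining steplengths of a *fixed* size. The acceptance test involves only the continuous functions (1.2). Hence a compact interval of steplengths that passes the test strictly at a limit point also passes it at nearby iterates. If the interval is wide enough, backtracking cannot jump over it.

Freezing the steplength before taking the limit is an old device for smooth problems with a fixed grid of trial steps. See the treatment of Armijo's rule by Polak (1997) [10] and by Fliege and Svaiter (2000) [7]. Our contribution is the observation that this device, with an interval in place of a grid point, replaces the intermediate stages of [6].

Section 2 characterizes stationary points, and Section 3 states the algorithm and checks that it is well defined. The main theorem is proved in Section 4. Sections 5 and 6, which that proof does not use, recover the other convergence theorems of [6]. Section 7 concludes. No result from the references is used in any proof.

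## 2. Optimality Conditions

We need three properties of the model. First, $m_x(s)$ is continuous in $(x,s)$. Second, for fixed $x$ and $s$, the definition of $F'(x)$ and the triangle inequality give

$$f(x+ts)=m_x(ts)+o(t)\qquad\text{as } t\downarrow0. \tag{2.1}$$

Third, $m_x$ is convex and $m_x(0)=f(x)$, so that

$$m_x(ts)-f(x)\le t\,[m_x(s)-f(x)]\qquad\text{for } 0\le t\le1. \tag{2.2}$$

Stationarity has the same meaning as in [6].

**DEFINITION 1.** *A point $x$ is stationary for $f$ if the one-sided derivative $f'(x;s)=\lim_{t\downarrow0}[f(x+ts)-f(x)]/t$ is nonnegative for every $s\in\mathbb R^n$.*

The following standard lemma expresses this through the model.

**LEMMA 2.** *Let $\Delta>0$. A point $x$ is stationary for $f$ if and only if $f(x)\le m_x(s)$ whenever $\|s\|_b\le\Delta$.*

*Proof.* The finite convex function $m_x$ has one-sided derivatives. By (2.1) and (2.2), $f'(x;s)$ therefore exists and

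$$f'(x;s)=\lim_{t\downarrow0}\frac{m_x(ts)-f(x)}{t}\le m_x(s)-f(x).$$

The equality gives "if", and the inequality gives "only if". □

## 3. The Inexact Hybrid Algorithm

We now restate the algorithm of [6]. Its data are a point $x_0\in\mathbb R^n$ and constants

$$0<c_1<c_2<1\le c_3,\quad 0<c_4<c_5<1,\quad 0<\Delta_{\min}\le\Delta_{\max}<\infty,\quad \Delta_0\ge\Delta_{\min},\quad \beta_0>0.$$

Write $m_k=m_{x_k}$. We express the acceptance test through the continuous function

$$g(x,s)=f(x+s)-f(x)-c_1[m_x(s)-f(x)].$$

**Algorithm IHANSE.** For $k=0,1,\dots$, stop if $x_k$ is stationary. Otherwise do the following.

**STEP 1.** Find $s_k$ with $\|s_k\|_b\le\Delta_k$ and $m_k(s_k)<f(x_k)$ such that

$$m_k(s_k)\le m_k(s)+\varepsilon_k\qquad\text{whenever }\|s\|_b\le\Delta_k, \tag{3.1}$$

where $\varepsilon_k=\beta_k\min(\|s_k\|_b,f(x_k))$.

**STEP 2.** Start from $t=1$. While $g(x_k,ts_k)>0$, replace $t$ by any number in $[c_4t,c_5t]$. Call the final value $t_k$, and put $x_{k+1}=x_k+t_ks_k$.

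**STEP 3.** If $f(x_{k+1})\le f(x_k)+c_2[m_k(t_ks_k)-f(x_k)]$, pick $\Delta$ between $\Delta_k$ and $\max(\Delta_k,c_3\|t_ks_k\|_b)$. Otherwise pick $\Delta$ between $c_4\|t_ks_k\|_b$ and $\|t_ks_k\|_b$.

**STEP 4.** Put $\Delta_{k+1}=\min(\max(\Delta,\Delta_{\min}),\Delta_{\max})$, and pick $\beta_{k+1}\in[0,\beta_0]$.

By Lemma 2, an exact minimizer of $m_k$ over the ball meets the requirements of STEP 1. Since $c_5<1$, the following familiar calculation shows that STEP 2 is finite.

**PROPOSITION 3.** *If $m_x(s)<f(x)$, there is $\tau\in(0,1]$ such that $g(x,ts)<0$ for all $t\in(0,\tau]$.*

*Proof.* By (2.1) and (2.2),

$$g(x,ts)=(1-c_1)[m_x(ts)-f(x)]+o(t)\le(1-c_1)\,t\,[m_x(s)-f(x)]+o(t),$$

which is negative for small $t>0$. □

The algorithm is thus well defined. The acceptance test and (2.2) give

$$f(x_k)-f(x_{k+1})\ge c_1t_k\,[f(x_k)-m_k(s_k)]>0, \tag{3.2}$$

so the nonnegative sequence $\{f(x_k)\}$ decreases and converges. A finite run ends at a stationary point, and from now on we consider infinite runs only.

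## 4. Global Convergence

We can now prove the main theorem, which is Theorem 11 of [6].

**THEOREM 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let the norms $\|\cdot\|_a$, $\|\cdot\|_b$ and the starting point $x_0$ be arbitrary. If $\beta_k\to0$, then every accumulation point of the IHANSE iterates is stationary for $f=\|F\|_a$.*

*Proof.* Let $x_*$ be an accumulation point. The directions $s_k$ are bounded, so for some $s_*$ we have $(x_k,s_k)\to(x_*,s_*)$ along an infinite index set $K$. Since $\Delta_k\ge\Delta_{\min}$ and $\varepsilon_k\le\beta_kf(x_0)\to0$, taking limits in (3.1) gives

$$m_{x_*}(s_*)\le m_{x_*}(s)\qquad\text{whenever }\|s\|_b\le\Delta_{\min}. \tag{4.1}$$

Suppose that $x_*$ is not stationary. Then $m_{x_*}(s_*)<f(x_*)$ by (4.1) and Lemma 2, so Proposition 3 supplies a number $\tau$ for the pair $(x_*,s_*)$.

The continuous function $g$ is negative on the compact segment $\{(x_*,ts_*):c_4\tau\le t\le\tau\}$, hence on a neighborhood of it. So for large $k\in K$, STEP 2 rejects no $t\in[c_4\tau,\tau]$. Nor can it jump over this interval, because it starts at $1\ge\tau$ and any reduction of a value above $\tau$ gives a value above $c_4\tau$. Thus $t_k\ge c_4\tau$, and (3.2) yields

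$$f(x_k)-f(x_{k+1})\ge c_1c_4\tau\,[f(x_k)-m_k(s_k)].$$

Along $K$ the left side tends to zero, while the right side tends to $c_1c_4\tau[f(x_*)-m_{x_*}(s_*)]>0$. This is a contradiction. □

**REMARK 4.1.** Lemma 2 and Proposition 3 are needed merely to know that the algorithm can be run, and the proof adds only continuity and compactness to them. The argument through the last rejected steplength has two further steps. It proves a locally uniform version of (2.1), from the mean value theorem and the continuity of $F'$. It then repeats the calculation of Proposition 3 with $x$, $s$ and $t$ all varying.

**REMARK 4.2.** The particular form (1.2) plays no further role. The same proof applies to any $f$ that is bounded below and any real-valued model with the three properties listed in Section 2, provided the tolerances $\varepsilon_k\ge0$ tend to zero. This gives a precise form to the informal observation on convex models that closes Section 7 of [6].

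## 5. Convergence to a Solution of $F(x)=0$

A stationary point need not solve (1.1). The next theorem contains the two sufficient conditions of [6, Theorems 12 and 13].

**THEOREM 5.** *In addition to the hypotheses of Theorem 4, assume one of the following:*

*(i) for some $\eta\in[0,1)$, the inequality $m_k(s_k)\le\eta f(x_k)$ holds along a bounded subsequence of $\{x_k\}$;*

*(ii) the system $F(x_*)+F'(x_*)s=0$ has a solution $s$ at some accumulation point $x_*$.*

*Then $F(x_k)\to0$, and every accumulation point solves (1.1).*

*Proof.* In both cases there are an accumulation point $x_*$ and a vector $s$ with $m_{x_*}(s)\le\eta f(x_*)$. In case (i), take a limit of $(x_k,s_k)$ within the subsequence. In case (ii), take $\eta=0$.

Theorem 4 and Lemma 2, with $\Delta>\|s\|_b$, give $f(x_*)\le m_{x_*}(s)$. Hence $f(x_*)=0$, and the decreasing sequence $\{f(x_k)\}$ tends to zero. The last assertion follows by continuity. □

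Near a point with nonsingular Jacobian we use the usual estimate for inexact Newton steps, which goes back to Dembo, Eisenstat and Steihaug (1982) [4]. Given $x_*$, put

$$e_k=\|x_k-x_*\|_b,\qquad R_k=F(x_k)-F'(x_k)(x_k-x_*).$$

**LEMMA 6.** *Under the hypotheses of Theorem 4, let $x_k\to x_*$ along an infinite set $K$, with $F'(x_*)$ nonsingular. Then $F(x_*)=0$. There is a constant $C$ such that, for all large $k\in K$, we have $t_k=1$, the test in STEP 3 holds, and*

$$m_k(s_k)\le\beta_kf(x_k),\qquad e_{k+1}\le C(\beta_ke_k+\|R_k\|_a). \tag{5.1}$$

*Moreover, $e_{k+1}=o(e_k)$ along $K$.*

*Proof.* Theorem 5(ii) gives $F(x_*)=0$. Since $F'(x_*)$ is nonsingular, there are $\lambda,L>0$ with

$$\lambda\|x-x_*\|_b\le f(x)\le L\|x-x_*\|_b\qquad\text{for $x$ near }x_*. \tag{5.2}$$

Let $k\in K$ be large. The inverses $F'(x_k)^{-1}$ exist and are bounded, so the Newton step $-F'(x_k)^{-1}F(x_k)$ has $b$-norm at most $\Delta_{\min}$. Using it as $s$ in (3.1) proves the first inequality in (5.1).

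Differentiability at $x_*$ and $F'(x_k)\to F'(x_*)$ give $\|R_k\|_a=o(e_k)$ along $K$. From (5.2) and the identity

$$F'(x_k)(x_k+s_k-x_*)=[F(x_k)+F'(x_k)s_k]-R_k,$$

we now obtain

$$\|x_k+s_k-x_*\|_b\le C(\beta_ke_k+\|R_k\|_a)=o(e_k). \tag{5.3}$$

By (5.2) again, $f(x_k+s_k)=o(f(x_k))$. So for large $k\in K$ and for $c\in\{c_1,c_2\}$,

$$f(x_k+s_k)\le(1-c)f(x_k)\le f(x_k)+c\,[m_k(s_k)-f(x_k)].$$

The unit step therefore passes the tests in STEPS 2 and 3, and the left side of (5.3) equals $e_{k+1}$. □

Convergence of the whole sequence [6, Theorem 14] follows.

**THEOREM 7.** *Under the hypotheses of Theorem 4, if $F'(x_*)$ is nonsingular at an accumulation point $x_*$, then $x_k\to x_*$ and $F(x_*)=0$.*

*Proof.* There are $r>0$ and $N$ such that $e_{k+1}\le e_k/2$ whenever $k\ge N$ and $e_k\le r$. Otherwise some subsequence would have $e_k\to0$ and $e_{k+1}>e_k/2$, contrary to Lemma 6. Since $x_*$ is an accumulation point, $e_k\le r$ for some $k\ge N$. From that index on, each step at least halves the error. Lemma 6 also gives $F(x_*)=0$. □

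## 6. Convergence Rate

The same estimate yields Lemma 15 and Theorems 16 and 17 of [6]. The Lipschitz condition assumed there is needed only for the quadratic rate.

**THEOREM 8.** *Under the hypotheses of Theorem 7, the following hold.*

*(i) For all large $k$, $t_k=1$ and $\Delta_{k+1}\ge\Delta_k$. The convergence to $x_*$ is q-superlinear.*

*(ii) If $F'$ is Lipschitz near $x_*$, and $\beta_k=O(\|F(x_k)\|_a)$ or $\beta_k=O(\|s_k\|_b)$, the convergence is q-quadratic.*

*(iii) If $\beta_k=0$ for all large $k$, the iteration eventually coincides with Newton's method. It is then q-quadratic if $F'$ is Lipschitz near $x_*$.*

*Proof.* By Theorem 7, Lemma 6 applies with $K=\mathbb N$. This gives the unit steps and the superlinear rate. It also shows that STEP 3 eventually picks $\Delta\ge\Delta_k$. Since $\Delta_k\le\Delta_{\max}$ for $k\ge1$, STEP 4 then gives $\Delta_{k+1}\ge\Delta_k$, which proves (i).

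In (ii), the Lipschitz condition gives

$$R_k=\int_0^1\big[F'(x_*+\theta(x_k-x_*))-F'(x_k)\big](x_k-x_*)\,d\theta=O(e_k^2).$$

For large $k$ we have $f(x_k)\le Le_k$ and $\|s_k\|_b\le e_k+e_{k+1}\le2e_k$. Either condition on $\beta_k$ therefore implies $\beta_k=O(e_k)$, and (5.1) yields $e_{k+1}=O(e_k^2)$.

In (iii), (5.1) gives $m_k(s_k)=0$ for large $k$, so $s_k$ is the Newton step. It is taken in full by (i), and the rate follows from (ii). □

## 7. Summary and Concluding Remarks

For continuously differentiable $F$ and $\beta_k\to0$, global convergence of the IHANSE algorithm reduces to finiteness of the linesearch at a single limiting pair $(x_*,s_*)$. Each safeguard has one task in the proof. The upper bound on the radius produces $s_*$, the lower bound gives (4.1), and the factor $c_4$ keeps the linesearch from skipping the interval $[c_4\tau,\tau]$. The radius update in STEP 3 is not used, so Theorem 4 holds for any rule that keeps the radii between two positive constants.
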